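# ROBUST M-ESTIMATION OF A STRUCTURED DISPERSION MATRIX IN HIGH DIMENSION: A PHASE TRANSITION AT $p=n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the M-estimate of $\Gamma+\sigma^2I_p$, with $\Gamma$ of rank at most $q$, that maximizes the $t$ likelihood with $m$ degrees of freedom. Here $q$ and $m$ are fixed and $p/n\to\gamma$. The data are elliptical, with signal-to-noise ratios at most $n^{o(1)}$ and no exceptionally short observation. For $\gamma<1$ the estimate reproduces the principal components of the normalized observations. For $1<\gamma<1+m/q$ and signal-to-noise ratios $o(\log n)$, it loses every signal, and its signal subspace approaches the span of $q$ observations of asymptotically greatest length. Both facts follow from an explicit selection rule, which also describes the transition between them. Each set of $q$ observations carries a local maximum when $1<\gamma<1+m/q$. The reweighting algorithm nevertheless keeps the principal components for every $\gamma$ if it starts from a suitable multiple of the identity.

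*Key words and phrases:* M-estimation, multivariate $t$-distribution, spiked covariance, random matrices, phase transition, local maxima.

## 1. Introduction

Bhandary (1991) proposed a robust estimate of a dispersion matrix $\Gamma+\sigma^2I_p$, where $\Gamma$ has rank $q$. His algorithm reweights the observations as for a $t$-distribution with $m$ degrees of freedom, keeps $q$ eigenvalues of the weighted covariance matrix, averages the others, and repeats. Because of the structure, the estimate can exist when $p>n$, where the unstructured M-estimate cannot. We ask what it estimates there.

Suppose that the data follow exactly the fitted $t$-distribution, that the signal strengths are fixed, and that $p/n\to\gamma\in(1,1+m/q)$. We show that the maximum likelihood estimate satisfies

$$\hat\Gamma\approx\frac{\gamma-1}{m}\sum_{i\in K}x_ix_i',\qquad \frac{\hat\sigma^2}{\sigma^2}\to1-\frac{q(\gamma-1)}m,$$

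where $K$ indexes the $q$ *longest observations*. For $m=4$, $q=2$ and $p=2n$, the two most outlying points receive the coefficient $1/4$, against $1/n$ in the sample covariance matrix, and the noise variance is halved. The estimated signal subspace is asymptotically orthogonal to the true one.

None of this happens for $\gamma<1$. In between, the principal components are lost in order of weakness as $(p/n-1)\log n$ passes explicit constants. For $1<\gamma<1+m/q$, a signal needs a strength of order $\log n$ to survive, and we find the sharp constant. We also show that for $\gamma>1$ the outcome of the algorithm depends on where it starts.

## 2. Model and assumptions

**Model.** The observations are nonzero vectors $x_1,\dots,x_n\in R^p$, with $n,p>q$. Let $\mathcal S$ be the set of matrices $\Gamma+\sigma^2I_p$ with $\sigma^2>0$ and $\Gamma$ non-negative definite (n.n.d.) of rank at most $q$. Put

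$$c=\frac{p+m}{n},\qquad d=c-1,\qquad h(t)=t-1-\log t .$$

An *M-estimate* is a minimizer over $\mathcal S$ of

$$L(\Sigma)=\log|\Sigma|+c\sum_{i=1}^n\log(m+x_i'\Sigma^{-1}x_i).$$

Up to a constant, $L$ is $-2/n$ times the $t$ log-likelihood.

Let $T$ be n.n.d. of rank greater than $q$, with eigenvalues $l_1\ge\dots\ge l_p$ and orthonormal eigenvectors $u_j$. Put

$$\Pi(T)=\sum_{j\le q}(l_j-\beta)u_ju_j'+\beta I_p,\qquad \beta=\frac1{p-q}\sum_{j>q}l_j .$$

Bhandary's algorithm is

$$\Sigma^{(r+1)}=\Pi\Big(\sum_i\omega_i(\Sigma^{(r)})x_ix_i'\Big),\qquad \omega_i(\Sigma)=\frac{c}{m+x_i'\Sigma^{-1}x_i}.\tag{2.1}$$

Ties among eigenvalues may be broken in any way. A *fixed point* is a matrix that is one of its own possible successors.

We separate directions from lengths by writing

$$z_i=\frac{x_i}{|x_i|},\qquad S=c\sum_iz_iz_i',\qquad \bar\sigma^2=\Big(c\sum_i|x_i|^{-2}\Big)^{-1},\qquad \pi_i=\frac{c\bar\sigma^2}{|x_i|^2}.$$

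Thus $\sum\pi_i=1$, and long observations have small $\pi_i$. The matrix $S$ is the rescaled spatial sign covariance matrix, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$. "Principal components" always refers to $S$. The projector on the span of $\{x_i:i\in K\}$ is $P_K$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

ASSUMPTIONS.

(a) $q\ge1$ and $m>0$ are fixed, and $p/n\to\gamma\in(0,\infty)$.

(b) $z_i=g_i/|g_i|$, where the $g_i$ are independent $N(0,I_p+\Gamma_0)$. The matrix $\Gamma_0$ is n.n.d. of rank at most $q$. Its leading eigenvalues $\theta_1\ge\dots\ge\theta_q\ge0$, the signal-to-noise ratios, satisfy $\theta_1\le n^{o(1)}$.

(c) $P(\max_i\pi_i\le n^{-\kappa})\to1$ for some $\kappa>0$.

Assumption (b) covers centered elliptical samples with scale matrix proportional to $I_p+\Gamma_0$. Assumption (c) only excludes very short observations. It holds for normal samples. For a $t$ sample with $m_0$ degrees of freedom,

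$$\pi_i=(1+o_P(1))\,y_i/(nm_0)\tag{2.2}$$

uniformly in $i$, with $y_i$ independent $\chi^2_{m_0}$. So (c) holds there too. In both cases $\bar\sigma^2$ is consistent for the true $\sigma^2$.

## 3. Literature review

The closest results are the following.

(i) Maronna (1976) and Kent and Tyler (1991) studied existence and uniqueness without structure. Bhandary (1991) treated the present structure for fixed $p$. He assumed uniqueness in his normal limit theorem and examined (2.1) by simulation. Zhao and Jiang (2006) and Archambeau *et al.* (2006) use this likelihood for robust probabilistic principal component analysis.

(ii) Sun *et al.* (2016) derived the analogue of (2.1) for Tyler's weights as a majorization algorithm. Their theory concerns stationary points. In simulations with $n>p$ they observed a limit that did not depend on the start.

(iii) Couillet *et al.* (2015) showed that the unstructured M-estimate is close to an explicit weighted covariance matrix when $p$ is proportional to $n$. Couillet (2015) extended this to data with low-rank signals. Both papers assume $\gamma<1$ and impose no structure on the estimate.

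(iv) The unstructured $t$ functional has breakdown point $1/(p+m)$ (Dümbgen and Tyler (2005)). Tyler's estimate has a related transition when a subspace holds too many observations; see Lerman and Zhang (2026). These facts point to $n=p+m$ as a critical value. They concern contaminated data, however, whereas we determine the structured estimate on a clean sample.

(v) The eigenvalues produced by a fixed number of prescribed spikes are known (Baik and Silverstein (2006), Benaych-Georges and Nadakuditi (2011)), also when some spikes are observation weights (Ding and Yang (2021)). We use their reduction to a small resolvent matrix. Our weights are chosen by the data and can be arbitrarily large, so we need an approximation that is uniform in them.

Section 4 expresses the likelihood through the weights, and Section 5 proves the uniform approximation. Section 6 describes the M-estimate. Section 7 treats local maxima and the iteration.

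## 4. Derivation of a criterion in the weights

In this section we assume only that any $q+1$ observations are linearly independent. Write $\Sigma=\sigma^2M$ and put

$$s=\frac{m\sigma^2}{\bar\sigma^2},\qquad a_i=1-z_i'M^{-1}z_i,\qquad \epsilon_i=\frac{s\pi_i}{c},\qquad w_i(\Sigma)=\frac1{1-a_i+\epsilon_i}.$$

We identify $\Sigma$ with $(s,M)$. Since $cn=p+m$, the function $L$ differs by a constant from

$$F(s,M)=-m\log s+\log|M|+c\sum_i\log(1-a_i+\epsilon_i).$$

For $w\in(0,\infty)^n$ let $T(w)=c\sum w_iz_iz_i'$, with eigenvalues $l_j(w)$. If $w=w(\Sigma)$, then

$$\omega_i=s\pi_iw_i/m,\qquad \sum_i\omega_ix_ix_i'=\sigma^2T(w).$$

LEMMA 4.1. *If $qd<m$, the sublevel sets of $L$ in $\mathcal S$ are compact. If $qd>m$, then $\inf L=-\infty$.*

PROOF. Let $\ell_1\ge\dots\ge\ell_{q+1}=1$ be the leading eigenvalues of $M$. By compactness there is $\xi>0$ such that, for $j\le q+1$, no subspace of dimension $j-1$ is within distance $\xi$ of $j$ of the $z_i$. Hence the $j$-th smallest of the numbers $z_i'M^{-1}z_i$ is at least $\xi^2/\ell_j$.

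If $qd<m$, choose $t\in[0,1]$ with $ct<1$ and $qc(1-t)<m$. Using $\ell^{-1}+s\ge\ell^{-t}s^{1-t}$ we get

$$F\ge(1-ct)\log|M|+\{qc(1-t)-m\}\log s+c(n-q)\log(1+s)-\text{const}.$$

The terms in $s$ tend to $+\infty$ as $s\to0$. They also do so as $s\to\infty$, because $p-qct>0$. This gives compactness.

If $qd>m$, take $|K|=q$, $M=I+\ell P_K$ and $s=1/\ell$. Then $F=(m-qd)\log\ell+O(1)\to-\infty$ as $\ell\to\infty$. ∎

Since $\log y=\min_{w>0}(wy-1-\log w)$, we have $F(s,M)=\min_wQ(s,M,w)$, where

$$Q(s,M,w)=-m\log s+s\pi'w+c\sum_ih(w_i)+\log|M|-\operatorname{tr}\{(I-M^{-1})T(w)\}.$$

The minimum is attained only at $w=w(s,M)$. Minimizing over $M$ instead gives

$$D(s,w)=\min_MQ=-m\log s+s\pi'w+c\sum_ih(w_i)-H(w).$$

Here, by von Neumann's trace inequality,

$$H(w)=\max_M\big[\operatorname{tr}\{(I-M^{-1})T(w)\}-\log|M|\big]=\sum_{j\le q}h(\max\{l_j(w),1\}).\tag{4.1}$$

If $l_q(w)\ge1$, the maximum is attained at

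$$M=I+\sum_{j\le q}(l_j(w)-1)u_ju_j'.\tag{4.2}$$

Clearly $\inf F=\inf D$.

LEMMA 4.2. (i) *A step of (2.1) from $\Sigma=(s,M)$ to $\Sigma_+$ satisfies*
$$F(\Sigma_+)\le D(s,w(\Sigma))\le F(\Sigma).$$
*Every M-estimate, and every limit point in $\mathcal S$ of (2.1), is a fixed point.*

(ii) *With $w=w(\Sigma)$, the matrix $\Sigma$ is a fixed point if and only if (4.2) holds and $s\pi'w=m$. In that case $F(\Sigma)=D(s,w)$.*

PROOF. (i) This is the usual majorization argument. Bounding each logarithm by its tangent at $\Sigma$ gives

$$F(\tilde\Sigma)\le U(\tilde\Sigma\mid\Sigma)=\log|\tilde\Sigma|+\sum_i\omega_i(\Sigma)x_i'\tilde\Sigma^{-1}x_i+\text{const}(\Sigma),$$

with equality at $\tilde\Sigma=\Sigma$. The minimizers of $\log|\tilde\Sigma|+\operatorname{tr}\tilde\Sigma^{-1}T$ over $\mathcal S$ are exactly the values of $\Pi(T)$ (Tipping and Bishop (1999)). So $\Sigma_+$ minimizes $U(\cdot\mid\Sigma)$. For $\tilde\Sigma=(s,\tilde M)$ we have $U=Q(s,\tilde M,w(\Sigma))$, and the inequalities follow.

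An M-estimate $\Sigma$ minimizes $U(\cdot\mid\Sigma)$, so it is a fixed point. If $\Sigma^{(r_j)}\to\Sigma$, monotonicity gives
$$U(\Sigma\mid\Sigma)=\lim F(\Sigma^{(r_j+1)})\le U(\tilde\Sigma\mid\Sigma)$$
for every $\tilde\Sigma$, with the same conclusion.

(ii) A fixed point is characterized by (4.2) together with $\beta=1$ for $T(w)$. Under (4.2),

$$q+(p-q)\beta=\operatorname{tr}M^{-1}T(w)=c\sum_iw_i(1-a_i)=p+m-s\pi'w.$$

So $\beta=1$ is equivalent to $s\pi'w=m$. Finally, (4.2) gives $F=Q=D$. ∎

## 5. Eigenvalues of the reweighted matrix

Assumptions (a)–(c) are in force from now on. The symbol $\eta$ denotes a deterministic bound of the form $n^{-1/2+o(1)}$, which may change from line to line. Put

$$b=(1+\sqrt c)^2,\qquad w_c=1+c^{-1/2},\qquad 
\lambda(t)=\begin{cases}b,&t\le w_c,\\ ct+t/(t-1),&t>w_c.\end{cases}$$

The function $\lambda$ is continuously differentiable, with $0\le\lambda'\le c$.

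We use the following published facts. Let $\Xi$ be a standard normal $p\times n$ matrix. The spectral distribution of $\Xi'\Xi/n$ tends to a law $\mathcal F_\gamma$ with mean $\gamma$, second moment $\gamma+\gamma^2$ and upper endpoint $(1+\sqrt\gamma)^2$ (Marčenko and Pastur (1967)). Its largest eigenvalue tends to that endpoint (Geman (1980)). For $t>b$, the Marčenko–Pastur equation for $f(t)=\int\nu(t-\nu)^{-1}d\mathcal F_c(\nu)$ reads

$$\lambda(1+1/f(t))=t.\tag{5.1}$$

If the $\theta_j$ are fixed, then for $j\le q$ the $j$-th eigenvalue of $n^{-1}\sum g_ig_i'$ tends to

$$\psi_j=\begin{cases}(1+\theta_j)(1+\gamma/\theta_j),&\theta_j>\sqrt\gamma,\\(1+\sqrt\gamma)^2,&\text{otherwise}\end{cases}\tag{5.2}$$

(Baik and Silverstein (2006)).

LEMMA 5.1. *Let $G=(cz_i'z_j)$ and $G_0=(g_i'g_j/n)=\sum_l\nu_lo_lo_l'$, with $\nu_1\ge\dots\ge\nu_n$. The orthonormal vectors $o_l$ can be chosen so that, with probability tending to one:*

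(i) *$\|G-G_0\|\le\eta$, and the projection of each $z_i$ on the range of $\Gamma_0$ has length at most $\eta$.*

(ii) *$\nu_j=\theta_j+O(1)$ for $j\le q$, and $\nu_j=b+o(1)$ for $q<j\le2q$. The spectral distribution of $G_0$ tends to $\mathcal F_\gamma$.*

(iii) *$|\sum_{l\le r}o_{li}o_{lj}-\delta_{ij}r/n|\le\eta$ for all $i,j,r$.*

PROOF. The matrix $G_0$ is the sum of $\Xi'\Xi/n$ and an n.n.d. matrix of rank at most $q$ with eigenvalues $\theta_j(1+O(\eta))$. Weyl's inequalities give (ii).

By chi-square tail bounds, uniformly in $i$, we have $|g_i|^2=(p+m)(1+O(\eta))$, and the projection of $g_i$ on the range of $\Gamma_0$ has length at most $n^{o(1)}$. This gives (i).

The law of $G_0$ is orthogonally invariant, so $(o_1,\dots,o_n)$ may be taken Haar distributed. For a unit vector $v$ and $r<n$, the sum $\sum_{l\le r}(o_l'v)^2$ is Beta$(r/2,(n-r)/2)$. It lies within $n^{-1/2}\log n$ of $r/n$ except with probability $o(n^{-3})$. A union bound over $r$ and the vectors $e_i$ and $(e_i\pm e_j)/\sqrt2$ gives (iii). ∎

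*Convention.* We work on events of probability tending to one on which Lemma 5.1, the bound in (c) and, when applicable, (5.2) hold with deterministic error terms. All asymptotic statements are meant on such events. Their error terms are uniform in the weights, fixed points and index sets involved. To prove such a statement it suffices to treat an arbitrary sequence of samples and choices, and we may pass to subsequences.

Summation by parts in (iii) shows that, for a non-negative unimodal sequence $(f_l)$,

$$\Big(\sum_lf_lo_lo_l'\Big)_{ij}=\frac{\delta_{ij}}n\sum_lf_l+O(\eta\max_lf_l).\tag{5.3}$$

Taking $f_l=\nu_l$ and $f_l=\nu_l^2$ gives

$$|z_i'z_j|\le\eta\quad(i\ne j),\qquad z_i'Sz_i=(G^2)_{ii}/c=c+1+o(1).\tag{5.4}$$

Also $\mu_j=\nu_j+O(\eta)$, so $b-o(1)\le\mu_q\le\mu_1\le n^{o(1)}$.

Call $w$ *admissible* if at most $q$ of its coordinates exceed $\log n$ and

$$\min_iw_i\ge1-n^{-\kappa/2},\qquad \sum_i\min(|w_i-1|,1)\le n^{1/20}.$$

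Such a $w$ has $l_q(w)\ge(1-o(1))\mu_q>1$.

LEMMA 5.2. (i) *If $s\le\log n$, then $w(s,M)$ is admissible and at most $q$ of its coordinates exceed $2q+2$. It stays admissible if boundedly many coordinates are replaced by bounded numbers not less than 1.*

(ii) *Every fixed point has $s\le2m$.*

(iii) *If $w$ is admissible and $\max|w_i-1|\to0$, then $\|T(w)-S\|\to0$.*

PROOF. (i) We have $w_i\ge1-\epsilon_i$ and $\min(|w_i-1|,1)\le2a_i+\epsilon_i$. Since $\operatorname{tr}(I-M^{-1})\le q$,

$$c\sum_ia_i\le q\mu_1,\qquad c\sum_i\epsilon_i=s.\tag{5.5}$$

Both sums are at most $n^{o(1)}$. By (5.4), any $q+1$ of the $a_i$ sum to at most $q+o(1)$. But $w_i>2q+2$ implies $a_i>1-1/(2q+2)$, and $q+1$ such terms would sum to more than $q+1/2$. This proves (i).

(ii) By Lemma 4.2, $m=s\pi'w\ge s/(1+sn^{-\kappa}/c)$.

(iii) The coordinates with $|w_i-1|\le n^{-1/20}$ contribute at most $n^{-1/20}\mu_1$. There are at most $n^{1/10}$ others, and by (5.4) they contribute at most $2c\max|w_i-1|$. ∎

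Let $\Lambda_1(w)\ge\Lambda_2(w)\ge\cdots$ be the decreasing arrangement of the list

$$\mu_1,\dots,\mu_q,\ \lambda(w_1),\dots,\lambda(w_n).$$

LEMMA 5.3. *Suppose that $1\le w_i\le n^{1/10}$ for all $i$ and that at most $n^{1/10}$ coordinates differ from 1. Then $l_j(w)=\Lambda_j(w)+o(1)$ for $j\le q$.*

PROOF. Let $W=\operatorname{Diag}(w)$. The nonzero eigenvalues of $T(w)$ are those of $W^{1/2}GW^{1/2}$. Put $G_1=\sum_{l>q}\nu_lo_lo_l'$ and $N=W^{1/2}G_1W^{1/2}$. For $l\le q$, Lemma 5.1(iii) gives $|W^{1/2}o_l-o_l|^2\le n^{1/5}\eta$. Consequently

$$\Big\|W^{1/2}GW^{1/2}-\sum_{l\le q}\nu_lo_lo_l'-N\Big\|\to0,\qquad |No_l|\to0\quad(l\le q).$$

Up to $o(1)$, the two summands therefore act on orthogonal subspaces. It remains to show that the $j$-th eigenvalue $t_j$ of $N$ is $\lambda(w_{(j)})+o(1)$, where $w_{(j)}$ is the $j$-th largest weight.

The matrix $N$ has the same spectrum as $G_1+G_1^{1/2}(W-I)G_1^{1/2}$, so $t_j\ge b-o(1)$. Fix $\varepsilon>0$ and let $b+\varepsilon\le t\le(b+1)n^{1/10}$. By Sylvester's law of inertia, $t_j>t$ if and only if the $j$-th eigenvalue of

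$$(W-I)^{1/2}G_1(t-G_1)^{-1}(W-I)^{1/2}$$

exceeds 1. By (5.3), this matrix is within $O(n^{1/5}\eta)$ in norm of $f_n(t)(W-I)$, where

$$f_n(t)=\frac1n\sum_{l>q}\frac{\nu_l}{t-\nu_l}.$$

Since $\operatorname{tr}G=nc$, we have $n^{-1}\operatorname{tr}G_1=c+O(\eta)$. The identity
$$\frac{t^2\nu}{t-\nu}=t\nu+\frac{t\nu^2}{t-\nu}$$
and Lemma 5.1(ii) now show that $t^2(f_n-f)\to0$ uniformly on our range of $t$. Both $f_n$ and $f$ are at least $c/(2t)$, so $1/f_n-1/f\to0$ uniformly. As $tn^{1/5}\eta\to0$, the condition $t_j>t$ takes the form

$$w_{(j)}>1+1/f(t)+o(1).$$

By (5.1) and $0\le\lambda'\le c$, this condition fails at $t=\lambda(w_{(j)})+\varepsilon$. It holds at $t=\lambda(w_{(j)})-\varepsilon$ whenever that number is at least $b+\varepsilon$. Both values respect the upper limit on $t$, because $\lambda(w_{(j)})\le bw_{(j)}$. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

LEMMA 5.4. *Let $T=E+B$ with $E$ and $B$ n.n.d. Suppose that $E$ has rank $k$, range projector $P$ and least nonzero eigenvalue $\zeta$. Let $\tilde P$ project on $k$ leading eigenvectors of $T$. Then*

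$$\|\tilde P-P\|_F\le2\sqrt{2k}\,\|B\|/\zeta,\qquad 0\le\operatorname{tr}\{(\tilde P-P)T\}\le k\|B\|^2/\zeta.$$

PROOF. Put $y=\|\tilde P-P\|_F$. Since $E\ge\zeta P$ and $\operatorname{tr}\{(I-\tilde P)P\}=y^2/2$,

$$0\le\operatorname{tr}\{(\tilde P-P)T\}\le-\zeta y^2/2+\sqrt{2k}\,y\|B\|.$$

Both bounds follow. ∎

THEOREM 5.1. *Uniformly over admissible $w$,*

$$H(w)=\sum_{j\le q}h(\Lambda_j(w))+o(1).$$

*Moreover $l_j(w)=\Lambda_j(w)+o(1)$ for each $j\le q$ with $\Lambda_j(w)\le\mu_1+1$.*

PROOF. Replace by 1 every coordinate below $1+n^{-1/20}$. This changes $T(w)$ by $o(1)$ and leaves the $\Lambda_j$ unchanged. As $h$ is 1-Lipschitz on $[1,\infty)$, we may assume it done. At most $n^{1/10}$ coordinates then differ from 1.

The $q+1$ intervals $(R,R^3]$ with $R=n^{3^{-r}/10}$, $r=1,\dots,q+1$, are disjoint. One of them contains no coordinate. For this $R$ let $K=\{i:w_i>R^3\}$ and $k=|K|\le q$. Define $w^-$ and $w^+$ by replacing the coordinates in $K$ with $1$ and $R^3$ respectively. Weyl's inequalities give

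$$l_{k+j}(w^+)\le l_{k+j}(w)\le l_j(w^-),\qquad j\le q-k.$$

By Lemma 5.3, both bounds equal $\Lambda_{k+j}(w)+o(1)$.

For the first $k$ eigenvalues, take $B=T(w^-)$ and $E=c\sum_K(w_i-1)z_iz_i'$. Then $\|B\|\le R\mu_1$. By (5.4) the nonzero eigenvalues of $E$, and hence the first $k$ eigenvalues of $T(w)$, are $cw_i(1+o(1))$, $i\in K$. Thus

$$\sum_{j\le k}\log l_j=\sum_{i\in K}\log\lambda(w_i)+o(1).$$

Since $\|B\|^2/R^3\to0$ and $\|P_K-\sum_Kz_iz_i'\|\le\eta$, Lemma 5.4 gives

$$\sum_{j\le k}l_j=c\sum_{i\in K}(w_i-1)+\sum_{i\in K}z_i'Bz_i+o(1).$$

By (5.4), $z_i'Bz_i=z_i'Sz_i+O(n^{1/10}R\eta^2)=c+1+o(1)$ for $i\in K$. So the last sum equals
$$\sum_K(cw_i+1)+o(1)=\sum_K\lambda(w_i)+o(1).$$
The numbers $\lambda(w_i)$, $i\in K$, are the first $k$ of the $\Lambda_j$, and they exceed $\mu_1+1$. Both claims follow. ∎

## 6. Asymptotic form of the estimate

For a set $K$ of $k\le q$ indices, put $m_k=m-kd$. We call a sequence of fixed points $\hat\Sigma=\hat\Gamma+\hat\sigma^2I$ *anchored on $K$* if

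$$\frac{\hat\sigma^2}{\bar\sigma^2}=1-\frac{kd}m+o(1),\qquad \max_{i\notin K}|w_i-1|\to0,$$

and

$$\omega_i=\frac dm+o(1),\qquad w_i\ge n^{\kappa/2}\qquad(i\in K).$$

The next lemma shows that such a matrix spends $k$ axes on individual observations and the other $q-k$ on principal components.

LEMMA 6.1. *Let $\hat\Sigma$ be anchored on $K$, and let $(l_j,u_j)$, $j\le q$, be the leading eigenpairs of $\hat\Sigma/\hat\sigma^2$.*

(i) *$\|\hat\Gamma-\sum_K\omega_ix_ix_i'\|\le3\mu_1\hat\sigma^2$, while each term of the sum has norm at least $cn^{\kappa/2}\hat\sigma^2$.*

(ii) *The projector on $u_1,\dots,u_k$ is $P_K+o(1)$. These vectors are asymptotically orthogonal to the range of $\Gamma_0$.*

(iii) *For $j\le q-k$, both $l_{k+j}$ and $u_{k+j}'Su_{k+j}$ equal $\mu_j+o(1)$.*

PROOF. The terms of $T(w)$ outside $K$ sum to a matrix of norm at most $(1+o(1))\mu_1$. This also bounds $l_{q+1}(w)$, and (i) follows from (4.2). Lemmas 5.4 and 5.1(i) give (ii).

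Theorem 5.1 gives $l_{k+j}=\mu_j+o(1)$. By Lemma 5.2(iii), $T(w)=E+S+o(1)$ with $E=c\sum_K(w_i-1)z_iz_i'$. For $u=u_{k+j}$ the eigenvalue equation yields $|Eu|=O(\mu_1)$. Hence $u'Eu=O(\mu_1^2n^{-\kappa/2})\to0$, and $u'Su=l_{k+j}+o(1)$. ∎

By (iii), if $\mu_j-\mu_{j+1}$ stays away from zero, the span of $u_{k+1},\dots,u_{k+j}$ approaches that of the first $j$ eigenvectors of $S$.

Now put $V(t)=ch(t)-h(\lambda(t))$. Theorem 5.1 says that, for admissible $w$,

$$D(s,w)=\min_{|K|\le q}D_K(s,w)+o(1),\tag{6.1}$$

where

$$D_K(s,w)=-m\log s+s\pi'w+c\sum_{i\notin K}h(w_i)+\sum_{i\in K}V(w_i)-\sum_{j\le q-k}h(\mu_j).$$

For $t\le w_c$ we have $V(t)=ch(t)-h(b)$. For $t>w_c$, direct calculation with $y=1/(t-1)$ gives

$$V(t)=-d\log t-(c+y)+\log(c+y),\qquad V'(t)=\frac{y\{y^3+cy^2+c(1-c)\}}{(1+y)(c+y)}.\tag{6.2}$$

Thus $V'>0$ on $(1,\infty)$ if $c\le1$, whereas $V(t)\to-\infty$ if $c>1$. This change is the source of the transition. We write $V_\gamma$ for $V$ at $c=\gamma$.

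When $m_k>0$, and either $d>0$ or $K=\emptyset$, define the *score*

$$C(K)=\sum_{j\le q-k}h(\mu_j)+\sum_{i\in K}\Big\{d\log\frac d{\pi_i}+c-\log c\Big\}+m_k\log m_k\tag{6.3}$$

and the non-negative remainder

$$\mathcal R_K(s,w)=m_kh\Big(\frac s{m_k}\Big)+d\sum_{i\in K}h\Big(\frac{s\pi_iw_i}d\Big)+c\sum_{i\notin K}h(w_i).$$

The remainder vanishes at $s=m_k$, $w_i=d/(m_k\pi_i)$ on $K$ and $w_i=1$ elsewhere. We call this point the *center* of $K$.

LEMMA 6.2. *Suppose that $C(K)$ is defined, $s$ is bounded, $w$ is admissible and $w_i\to\infty$ on $K$. Then*

$$D_K(s,w)\ge m-C(K)+\mathcal R_K(s,w)-o(1).$$

*Equality holds up to $o(1)$ if $\max_{i\notin K}|w_i-1|\to0$.*

PROOF. By (6.2), $V(w_i)=-d\log w_i-c+\log c+o(1)$ on $K$. Substitution gives

$$D_K=m-C(K)+\mathcal R_K+s\Big(\sum_{i\notin K}\pi_iw_i-1\Big)+o(1).$$

Now use $\min w_i\ge1-o(1)$ and $\sum_K\pi_i\to0$. ∎

THEOREM 6.1. *Assume (a)–(c) and $\gamma<1+m/q$. Then an M-estimate exists, and every M-estimate is anchored on a set $K$ of at most $q$ indices. If $p+m\le n$, then $K$ is empty. If $p+m>n$, then*

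$$C(K)\ge\max_{|K'|\le q}C(K')-o(1).\tag{6.4}$$

PROOF. Existence follows from Lemma 4.1. Let $(s,M)$ be an M-estimate and $w=w(s,M)$. By Lemmas 4.2 and 5.2, $s\le2m$, $w$ is admissible, and $(s,w)$ minimizes $D$. Choose $K$ attaining the minimum in (6.1). Then

$$D_K(s,w)\le D_{\tilde K}(\tilde s,\tilde w)+o(1)\tag{6.5}$$

for all $|\tilde K|\le q$, all $\tilde s>0$ and all admissible $\tilde w$. Pass to a subsequence along which $k$ and the sign of $d$ are constant and the ordered weights in $K$ converge in $[1,\infty]$.

*Step 1: removal of bounded weights.* Suppose that $i\in K$ and $w_i\to t<\infty$. Replacing $w_i$ by any other constant in $[1,\infty)$ changes $s\pi'w$ by $o(1)$. So (6.5) shows that $t$ minimizes $V_\gamma$ on $[1,\infty)$. By (6.2), $\gamma\le1$ and $t=1$. Removing $i$ from $K$ then changes $D_K$ by $h(b)-h(\mu_{q-k+1})\le o(1)$, which preserves (6.5). We may therefore assume that $w_i\to\infty$ on $K$.

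*Step 2: the case $d\le0$.* Suppose that $i\in K$. Reset $w_i$ to 1 and remove $i$ from $K$. This changes $D_K$ by at most $-V(w_i)-h(b)+o(1)$. If $\gamma<1$, the bound tends to $-\infty$. If $\gamma=1$, it is at most $1-h(4)+o(1)$, and $h(4)>1.6$. Both contradict (6.5), so $K=\emptyset$. Comparison with the center of $\emptyset$, by Lemma 6.2, gives $\mathcal R_\emptyset(s,w)\to0$.

*Step 3: the case $d>0$.* We first note that any set $K'$ whose score is within $o(1)$ of the maximum satisfies

$$d\log(d/\pi_i)>1/2\quad\text{and}\quad d/\pi_i\to\infty\qquad(i\in K').\tag{6.6}$$

For $\gamma>1$ this follows from (c). For $\gamma=1$ it follows from $d\to0$ and

$$-o(1)\le C(K')-C(K'\setminus\{i\})\le d\log(d/\pi_i)+1-h(4)+o(1).$$

Lemma 6.2 thus applies at the center of a set of maximal score. Using that center in (6.5), we obtain

$$m-C(K)+\mathcal R_K(s,w)\le m-\max C+o(1).$$

This gives (6.4) and $\mathcal R_K(s,w)\to0$.

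*Step 4: anchoring.* Since $\mathcal R_K\to0$, we have $s=m_k+o(1)$ and $\max_{i\notin K}|w_i-1|\to0$. For $i\in K$ we have $d\,h(s\pi_iw_i/d)\to0$. Hence $m\omega_i=s\pi_iw_i=d+o(1)$; when $d\to0$, this follows from $h(t)\ge t/2-1$.

From $h(t)\ge-1-\log t$ we also get

$$d\log w_i\ge d\log(1/\pi_i)+d\log\{d/(2em)\}-o(1).$$

If $\gamma>1$, the last two terms are bounded. If $\gamma=1$, they vanish, while the first term exceeds $1/2$ by (6.6). In both cases $\log w_i\ge(1-o(1))\log(1/\pi_i)$, so $w_i\ge n^{\kappa/2}$.

In particular $K=\{i:w_i>2\}$ for large $n$. This description does not depend on the subsequence, which completes the proof. ∎

COROLLARY 6.1. *Assume (a)–(c), $1<\gamma<1+m/q$ and $\theta_1=o(\log n)$. Then every M-estimate is anchored on a set $K$ with*

$$|K|=q,\qquad \min_{i\in K}|x_i|\ge(1-o(1))\max_{i\notin K}|x_i|.$$

*Its signal subspace is asymptotically orthogonal to the range of $\Gamma_0$. For a $t$ sample, $K$ consists exactly of the $q$ longest observations with probability tending to one.*

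PROOF. If $|K|<q$, adding any index raises the score by at least $d\kappa\log n-o(\log n)$. Replacing $i\in K$ by $j\notin K$ raises it by $2d\log(|x_j|/|x_i|)$. Now apply (6.4) and Lemma 6.1(ii). For a $t$ sample, (2.2) shows that the ratio of the $q$-th to the $(q+1)$-th largest length has a limit law concentrated on $(1,\infty)$. ∎

In view of Lemma 6.1, we say that the $j$-th principal component is *kept* if $j\le q-|K|$, and *lost* otherwise.

COROLLARY 6.2. *Assume (a)–(c), $p+m>n$ and $\gamma<1+m/q$. Suppose that $\log(1/\pi_i)/\log n\to\alpha<\infty$ in probability for each of the $q$ longest observations. Fix $j\le q$ and $\varepsilon>0$. The $j$-th principal component is kept if*

$$\frac{\mu_j-1-\log\mu_j}{1+\alpha d\log n}$$

*exceeds $1+\varepsilon$, and is lost if this ratio is below $1-\varepsilon$.*

PROOF. Among sets of size $k$, the score is largest for the $k$ longest observations. Call this value $C_k$. By (6.3),

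$$C_k-C_{k-1}=1+(\alpha+o(1))d\log n-h(\mu_{q-k+1})+\rho,$$

where $\rho=d\log d+h(c)+m_k\log m_k-m_{k-1}\log m_{k-1}$. The term $\rho$ is bounded, and it tends to zero if $\gamma=1$. Hence $\rho=o(1+d\log n)$.

In the first case, all increments with $k>q-j$ are below $-\varepsilon/2$. In the second, all increments with $k\le q-j+1$ exceed $\varepsilon/2$. Apply (6.4). ∎

*Remark.* For normal samples $\alpha=1$. For $t$ samples, (2.2) gives $\alpha=1+2/m_0$. The corollary has two explicit special cases.

(i) Let the $\theta_j$ be fixed and $(p/n-1)\log n\to\tau>0$. The $j$-th component is kept if $\alpha\tau<\psi_j-2-\log\psi_j$, and lost if the inequality is reversed. Here $\psi_j$ is given by (5.2) with $\gamma=1$.

(ii) Let $1<\gamma<1+m/q$ and $\theta_j/\log n\to\vartheta_j$. The $j$-th component is kept if $\vartheta_j>\alpha(\gamma-1)$, and lost if $\vartheta_j<\alpha(\gamma-1)$.

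## 7. Local maxima and convergence of the iteration

We call the signals *separated* if the $\theta_j$ are fixed and $\theta_q>\sqrt\gamma$.

LEMMA 7.1. *Let $w=w(\Sigma)$ be bounded, with $s\le\log n$. Let $a_i^*$ be the value of $a_i$ at the matrix (4.2). For fixed $y>0$,*

$$cy\,a_i^*\le h(\lambda(w_i+y))-h(\lambda(w_i))+o(1).$$

PROOF. By (4.1), $H(w+ye_i)\ge H(w)+cy\,a_i^*$. Apply Theorem 5.1 to both weight vectors. ∎

LEMMA 7.2. *Let the signals be separated and $\delta_n\to0$. For large $n$, at most one fixed point has $\max|w_i-1|\le\delta_n$.*

PROOF. Take two such points, with weights $w$ and $\tilde w$. By Lemma 5.2(iii), $T(w)$ and $T(\tilde w)$ are both $S+o(1)$. By (5.2), $\mu_1$ is bounded and $\mu_q$ and $\mu_{q+1}$ have distinct limits. Hence there is a fixed Lipschitz function $\varphi$ such that $B=(I-M^{-1})^{1/2}$ equals $\varphi(T(w))$, and likewise for $\tilde B$. Lipschitz functions of symmetric matrices are Lipschitz in the Frobenius norm, so $\|B-\tilde B\|_F=O(|w-\tilde w|)$.

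Now $a_i=|Bz_i|^2=1-1/w_i+\epsilon_i=o(1)$, and

$$|a_i-\tilde a_i|\le(\sqrt{a_i}+\sqrt{\tilde a_i})\,|(B-\tilde B)z_i|.$$

Summing squares gives $|a-\tilde a|\le o(1)|w-\tilde w|$. From $s=m/\pi'w$ we get $|\epsilon-\tilde\epsilon|=O(|\pi|^2|w-\tilde w|)$, and $|\pi|^2\le n^{-\kappa}$. Therefore

$$|w-\tilde w|\le2|a-\tilde a|+2|\epsilon-\tilde\epsilon|\le o(1)|w-\tilde w|.$$

So $w=\tilde w$, and the two points coincide. ∎

THEOREM 7.1. *Assume (a)–(c) and $\gamma<1$. Every fixed point is anchored on $\emptyset$. If the signals are separated, the fixed point is unique, and (2.1) converges to it from every positive definite start.*

PROOF. At a fixed point, the Cauchy–Schwarz inequality and (4.2) give

$$w_i\le(z_i'M^{-1}z_i)^{-1}\le z_i'Mz_i\le1+z_i'T(w)z_i.$$

By Lemma 5.2(i) and (5.4), the right side is at most $(c+o(1))\max_jw_j+O(1)$. Since $\gamma<1$, the weights are bounded.

Suppose that the largest weight $w_i$ tends to $t$ along a subsequence. Then $a_i\to1-1/t$. Letting $n\to\infty$ and then $y\to0$ in Lemma 7.1 gives $V_\gamma'(t)\le0$. Thus $t=1$, and $s=m/\pi'w\to m$. This proves the first claim. The second follows from Lemmas 7.2, 4.1 and 4.2. ∎

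THEOREM 7.2. *Assume (a)–(c) and $\gamma>1$. Simultaneously for all sets $K$ with $|K|\le q$ and $|K|(\gamma-1)<m$, the likelihood has a local maximum that is a fixed point anchored on $K$. If $\gamma<1+m/q$, there are therefore at least $\sum_{k\le q}\binom nk$ local maxima.*

PROOF. Let $(s,w)$ minimize $D$ over the box

$$\frac s{m_k}\in[\tfrac12,2],\qquad \frac{m_k\pi_iw_i}d\in[\tfrac12,2]\quad(i\in K),\qquad w_i\in[\tfrac12,w_c]\quad(i\notin K).$$

Let $M$ attain (4.1). Then $w$ minimizes $Q(s,M,\cdot)$ over the box. This function is a sum of strictly convex functions of single coordinates, so $w_i$ is the point of its interval nearest to $w_i(s,M)$. Outside $K$, $w_i$ thus lies between 1 and $w_i(s,M)$. By Lemma 5.2(i) and (5.5), $w$ is admissible, and we may take $M$ as in (4.2).

In the box, $\lambda(w_i)>\mu_1$ on $K$ and $\lambda(w_i)=b$ elsewhere. Hence $D=D_K+o(1)$ at its admissible points. Comparison with the center of $K$ gives $\mathcal R_K(s,w)\to0$, by Lemma 6.2. So $(s,w)$ is interior to the box, which forces $w=w(s,M)$ and $s\pi'w=m$. By Lemma 4.2, $(s,M)$ is a fixed point, and it is anchored on $K$ because $\mathcal R_K\to0$.

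For $(\tilde s,\tilde M)$ close to $(s,M)$, the pair $(\tilde s,w(\tilde s,\tilde M))$ lies in the box. Therefore

$$F(\tilde s,\tilde M)\ge D(\tilde s,w(\tilde s,\tilde M))\ge D(s,w)=F(s,M).$$

Different sets give different points, since $K=\{i:w_i>2\}$. ∎

Bhandary's starting value is the sample covariance matrix, which is singular for $p>n$. The last theorem compares two natural replacements.

THEOREM 7.3. *Assume (a)–(c).*

(i) *Let $\Sigma^{(0)}=\bar\sigma^2I_p$, and write $w^{(r)}$ and $\sigma_r^2$ for the weights and noise variance of $\Sigma^{(r)}$. For every $\gamma\in(0,\infty)$,*

$$\sup_{r\ge0}\Big\{\max_i|w_i^{(r)}-1|+\|T(w^{(r)})-S\|+\Big|\frac{\sigma_r^2}{\bar\sigma^2}-1\Big|\Big\}\to0.$$

*Every limit point is anchored on $\emptyset$. If the signals are separated, the iteration converges.*

(ii) *Let $\gamma>1$, let $\theta_1$ be bounded, and let the data be a $t$ sample with $m_0>2$ degrees of freedom. Start from the normal-theory estimate $\Sigma^{(0)}=\Pi(n^{-1}\sum x_ix_i')$. Then, uniformly in $r$, the projector on the signal subspace of $\Sigma^{(r)}$ is $P_K+o_P(1)$, where $K$ indexes the $q$ longest observations.*

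PROOF. (i) Suppose that an iterate satisfies

$$s\le2m,\qquad \max_iw_i\le1+\tfrac12c^{-1/2},\tag{7.1}$$

as $\Sigma^{(0)}$ does. Lemma 7.1 with $y=\frac14\gamma^{-1/2}$ gives $\max a_i^*\to0$. Since $\operatorname{tr}T(w)=p+O(n^{1/20})$ and $l_1(w)\le n^{o(1)}$, we have $\beta=1+o(1)$. The next iterate has $s_+=\beta s\le3m$, and $M_+^{-1}$ is within $o(1)$ of the inverse of (4.2). Hence its weights $w^+$ are uniformly $1+o(1)$.

When no weight exceeds $w_c$, we have $D=D_\emptyset+o(1)$. Lemmas 4.2(i) and 6.2 therefore give

$$m-C(\emptyset)+mh(s_+/m)-o(1)\le D(s_+,w^+)\le F(\Sigma^{(1)})\le D(m,w^{(0)}).$$

The right side is $m-C(\emptyset)+o(1)$, because $w_i^{(0)}=1/(1+m\pi_i/c)$ and $\sum h(w_i^{(0)})=O(|\pi|^2)$. So $s_+=m+o(1)$, and (7.1) holds again.

The error terms depend only on (7.1) and not on $r$. Induction and Lemma 5.2(iii) give the uniform bound. The iterates lie in a compact subset of $\mathcal S$, so Lemmas 4.2 and 7.2 give the remaining claims.

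(ii) We may take the true $\sigma^2$ to be 1. The sample covariance matrix is $T(v)$ with $v_i=|x_i|^2/(p+m)=(1+o_P(1))m_0/y_i$. By the standard limit law for the smallest $y_i$, both $v_{(1)}$ and $v_{(q)}-v_{(q+1)}$ have exact order $n^{2/m_0}$ in probability. The $\lceil\log n\rceil$-th largest $v_i$ is $o_P(n^{2/m_0})$.

By (5.4), the directions of the $\lceil\log n\rceil$ longest observations are within $\eta$ of an orthonormal system $\tilde z_i$. Since $\mu_1$ is bounded,

$$T(v)=c\sum v_i\tilde z_i\tilde z_i'+o_P(n^{2/m_0}).$$

The gap after the $q$-th eigenvalue shows that the signal projector of $\Sigma^{(0)}$ is $P_K+o_P(1)$. Its noise variance is $O_P(1)$ because $m_0>2$, so $a_i\to1$ on $K$. There is thus a sequence $\Omega\to\infty$, with $\Omega\le\log n$, such that with probability tending to one $\Sigma^{(0)}$ satisfies

$$s\le\log n,\qquad w_i\ge\Omega\quad(i\in K).\tag{7.2}$$

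We show that a step preserves (7.2). By Lemma 5.2(i), $w_i\le2q+2$ outside $K$. So $B=c\sum_{i\notin K}w_iz_iz_i'$ has bounded norm. By Lemma 5.4, the next signal projector is $P_K+O(1/\Omega)$. Using $w_i=1+w_i(a_i-\epsilon_i)$ and (5.5), we get

$$(p-q)\beta\le\operatorname{tr}B\le p+O(1)-s/2.$$

Thus $\beta\le1+o(1)$, and $\beta\le1$ if $s\ge\frac12\log n$. It follows that $s_+=\beta s\le\log n$.

Finally, $cw_iz_iz_i'\le T(w)$ implies $\sum_{j\le q}(u_j'z_i)^2/l_j\le1/(cw_i)$. For $i\in K$ this yields

$$\frac1{w_i^+}\le\frac{\beta}{c\Omega}+O(\Omega^{-2})+n^{-\kappa/2}\le\frac1\Omega,$$

because $\gamma>1$. So (7.2) holds at every step, and the claim follows. ∎

*Remark.* Under the conditions of Corollary 6.1, the iteration in part (i) keeps all $q$ principal components, while the global maximum keeps none. Selecting among several runs by their likelihood would then prefer a point anchored on $q$ observations. We have not treated signal-to-noise ratios growing like a power of $n$, growing $q$ or $m$, or the global maximum at $\gamma=1+m/q$.

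## References

Archambeau, C., Delannay, N. and Verleysen, M. (2006). Robust probabilistic projections, *Proc. 23rd Internat. Conf. on Machine Learning*, 33–40.

Baik, J. and Silverstein, J. W. (2006). Eigenvalues of large sample covariance matrices of spiked population models, *J. Multivariate Anal.*, **97**, 1382–1408.

Benaych-Georges, F. and Nadakuditi, R. R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices, *Adv. Math.*, **227**, 494–521.

Bhandary, M. (1991). Robust M-estimation of a dispersion matrix with a structure, *Ann. Inst. Statist. Math.*, **43**, 689–705.

Couillet, R. (2015). Robust spiked random matrices and a robust G-MUSIC estimator, *J. Multivariate Anal.*, **140**, 139–161.

Couillet, R., Pascal, F. and Silverstein, J. W. (2015). The random matrix regime of Maronna's M-estimator with elliptically distributed samples, *J. Multivariate Anal.*, **139**, 56–78.

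Ding, X. and Yang, F. (2021). Spiked separable covariance matrices and principal components, *Ann. Statist.*, **49**, 1113–1138.

Dümbgen, L. and Tyler, D. E. (2005). On the breakdown properties of some multivariate M-functionals, *Scand. J. Statist.*, **32**, 247–264.

Geman, S. (1980). A limit theorem for the norm of random matrices, *Ann. Probab.*, **8**, 252–261.

Kent, J. T. and Tyler, D. E. (1991). Redescending M-estimates of multivariate location and scatter, *Ann. Statist.*, **19**, 2102–2119.

Lerman, G. and Zhang, T. (2026). The sharp phase transition of Tyler's M-estimator for robust subspace recovery, arXiv:2606.06782.

Marčenko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices, *Math. USSR-Sb.*, **1**, 457–483.

Maronna, R. A. (1976). Robust M-estimators of multivariate location and scatter, *Ann. Statist.*, **4**, 51–67.

Sun, Y., Babu, P. and Palomar, D. P. (2016). Robust estimation of structured covariance matrix for heavy-tailed elliptical distributions, *IEEE Trans. Signal Process.*, **64**, 3576–3590.

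Tipping, M. E. and Bishop, C. M. (1999). Probabilistic principal component analysis, *J. Roy. Statist. Soc. Ser. B*, **61**, 611–622.

Zhao, J. and Jiang, Q. (2006). Probabilistic PCA for t distributions, *Neurocomputing*, **69**, 2217–2226.
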